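# A Short Proof of the Limit Theorem for Smooth Transition Specification Tests

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We give a short proof of the main limit theorem of HILL [2008] for score tests against smooth transition and neural network alternatives. Tightness follows from a one-line inequality and a telescoping sum. Consistency follows from differentiating the moment function at a point where all its derivatives vanish. The weak limit under the null and the uniform limit under the alternative are proved in full. The remaining claim, that the latter limit is almost everywhere non-zero, is false as printed. We give two counterexamples and prove a corrected version, which covers the setting of the results it was drawn from as well as the usual weights with unbounded regressors.

## 1 INTRODUCTION

### 1.1 Existing Proofs

A conditional moment test asks whether regression errors are correlated with some member of a parametric family of weights. See BIERENS [1990], BIERENS and PLOBERGER [1997] and STINCHCOMBE and WHITE [1998]. HILL [2008] takes the weights from a Smooth Transition Autoregression with auxiliary variables (STARX). His Theorem 3 gives the standardized score a Gaussian weak limit under the null, and a generically non-zero probability limit under the alternative.

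That proof imports three substantial results. The first is the tightness lemma of BIERENS and PLOBERGER [1997], which rests on stopping, Burkholder's inequality and the Kolmogorov–Chentsov criterion. To apply it, Hill bounds the derivatives of an inverse matrix square root. The second is a uniform law of large numbers for $\nu$-stable data. The third is the theorem of STINCHCOMBE and WHITE [1998] on analytic weights.

There are other routes to tightness. The moment method of HANSEN [1996] needs more moments as the parameter dimension grows. NISHIYAMA [2000] extends the theorem of JAIN and MARCUS [1975] to martingales through maximal inequalities with truncation and entropy conditions. NISHIYAMA [2026] proposes an approach through an infinite-dimensional Lenglart inequality.

### 1.2 New Proof

We use none of these results. Our only external tools are the scalar martingale central limit theorem, the covariance inequality for bounded mixing variables, and textbook analysis and weak convergence. Three observations do the work.

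First, a single random variable, free of the parameter, compensates the exponential moments of *every* difference quotient of the score. No stopping, truncation or moment inequality is then needed for tightness, in any dimension. Second, standardization is a continuous linear map on the path space, so it never has to be differentiated. Third, a smooth function with a non-null zero set has a point at which all its derivatives vanish. For the moment function, those derivatives are the moments of a signed measure.

The ingredients are known, and our contribution is their assembly. The exponential supermartingale is that of BERCU and TOUATI [2008: Lemma B.1]. We derive it from a pointwise bound of the kind used by DELYON [2009] and CATONI [2012]. Dyadic telescoping is Kolmogorov's, and collecting all increments in one integrable variable follows GARSIA, RODEMICH and RUMSEY [1970]. The observation on zero sets is the argument of MITYAGIN [2015]. Differentiating a weight to generate polynomials is familiar from LESHNO *et al.* [1993] and BIERENS and PLOBERGER [1997]. Our law of large numbers uses the usual approximation argument, cf. PÖTSCHER and PRUCHA [1991].

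There is one limitation. The non-vanishing claim in Hill's theorem fails under his stated assumptions, so we prove it with two added conditions. One is necessary. The other cannot be dropped, although we do not claim it is the weakest possible.

Section 2 gives the framework, Section 3 treats the moment conditions, and Section 4 contains the main theorem and the counterexamples. Section 5 is a short supplement on degeneracy. The appendices hold the regularity conditions and all proofs.

Throughout, $|\cdot|$ is the Euclidean norm and $K$ is a finite constant that may change between lines. For a multi-index $\mu$, put $z^\mu=\prod_i z_i^{\mu_i}$ and $|\mu|=\sum_i\mu_i$. The symbol $\Rightarrow$ denotes weak convergence in $C[\Lambda]$, the continuous functions on a compact set $\Lambda$ with the uniform norm.

## 2 STARX FRAMEWORK

Let $W_t=(y_t,x_t')'\in\mathbb R^k$, $\mathfrak F_t=\sigma(W_s:s\le t)$ and $E_{t-1}=E[\,\cdot\,|\mathfrak F_{t-1}]$. Put $z_{t-1}=(W_{t-1}',\dots,W_{t-p}')'$ and $\tilde z_{t-1}=(1,z_{t-1}')'$. The null model has response function $f$ and population least squares parameter $\phi$. Write

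$$\varepsilon_t=y_t-f(\phi,\tilde z_{t-1}),\qquad \partial f_t=(\partial/\partial\phi)f(\phi,\tilde z_{t-1}).$$

The test weight is

$$q_t(\theta)=w(\delta,\tilde z_{t-1})F(\tau'\tilde z_{t-1})\in\mathbb R^l,\qquad \theta=(\delta,\tau)\in\Theta=D\times\Gamma,$$

where $\Theta$ is compact and $f,w,F$ are Borel. We split $\tau=(a,\gamma)$ into intercept and slopes.

The data may be heterogeneous. Let $U=(y,z)$ have the limiting average law of $U_t=(y_t,z_{t-1})$, which under stationarity is simply the law of $U_t$. Symbols without a time index are evaluated at $U$. Define

$$A=E[\partial f\,\partial f'],\qquad b(\theta)=E[q(\theta)\,\partial f'],\qquad g_t(\theta)=q_t(\theta)-b(\theta)A^{-1}\partial f_t,$$

$$s_n(\theta)=\frac1n\sum_{t=1}^n\varepsilon_tg_t(\theta),\qquad V(\theta,\vartheta)=E[\varepsilon^2g(\theta)g(\vartheta)'],\qquad \eta(\theta)=E[\varepsilon q(\theta)],$$

and $V(\theta)=V(\theta,\theta)$. Thus $s_n(\theta)$ is Hill's $s_n(\phi,0,\theta)$.

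The null $H_0$ is $E_{t-1}\varepsilon_t=0$ a.s., and $H_1$ is its negation. Assumption A in Appendix A lists the regularity conditions that we retain from Hill.

## 3 STARX CONDITIONAL MOMENTS

If $E[\varepsilon|z]=0$ a.s. then $\eta\equiv0$, whatever the weight. Consistency therefore requires

$$H_1^*:\quad P(E[\varepsilon|z]=0)<1.$$

The first assumption below is Hill's, and the second is our addition.

**Assumption B** There is an open interval $R_0$ on which $F$ is analytic and not a polynomial.

**Assumption B\*** At least one of the following holds:

(a) $z$ is bounded, and $P(\tau'\tilde z\in R_0)=1$ for each $\tau\in\Gamma$;

(b) $F(u)=e^u$;

(c) for some $c>0$ and integer $N\ge0$, $Ee^{c|z|}<\infty$ and $F$ extends holomorphically to the strip $|\mathrm{Im}\,u|<c$, with $|F(u)|\le K(1+|u|)^N$ there.

**LEMMA 1** *Under $H_1^*$ and Assumptions A, B and B\*, the set $S_\delta=\{\tau\in\Gamma:\eta(\delta,\tau)=0\}$ is Lebesgue null for each $\delta\in D$.*

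*Remark 1:* Case (a) is the setting of BIERENS and PLOBERGER [1997] and STINCHCOMBE and WHITE [1998], from which Hill's Lemma 1 is drawn. Boundedness can always be arranged by using a bounded one-to-one Borel transform of $z$ inside $F$, as in BIERENS [1990]. This preserves $\sigma(z)$, so the proof is unchanged.

*Remark 2:* Cases (b) and (c) need no transform. Case (c) includes the logistic function, the normal distribution function, sine and cosine.

## 4 STARX TEST THEORY

### 4.1 Weak Convergence and Consistency

Let $\Theta_\xi=\{\theta\in\Theta:|\tau|\ge\xi\}$. As in Hill, we assume the following.

**Assumption C** $\inf_{\theta\in\Theta_\xi}\lambda_{\min}(V(\theta))>0$.

**THEOREM 2** *Let Assumptions A and C hold.*

*i. Under $H_0$, $V(\theta)^{-1/2}\sqrt n\,s_n(\theta)\Rightarrow\mathcal Z(\theta)$, a centered Gaussian element of $C[\Theta_\xi]$ with*

$$E[\mathcal Z(\theta)\mathcal Z(\vartheta)']=V(\theta)^{-1/2}V(\theta,\vartheta)V(\vartheta)^{-1/2}.$$

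*ii. Under either hypothesis,*

$$\sup_{\theta\in\Theta_\xi}\left|V(\theta)^{-1/2}s_n(\theta)-V(\theta)^{-1/2}\eta(\theta)\right|\xrightarrow{p}0.$$

*iii. Under $H_1^*$ and Assumptions B and B\*, $V(\theta)^{-1/2}\eta(\theta)\neq0$ for every $(\delta,\tau)\in\Theta_\xi$ with $\tau$ outside the null set $S_\delta$.*

*Remark 1:* Part (i) is Hill's Theorem 3.i, and parts (ii) and (iii) are the two claims of his Theorem 3.ii. The null set depends on $\delta$, as it does in his Lemma 1.

*Remark 2:* Like Hill's theorem, this one concerns the score at the population parameter. Substituting estimators is a separate mean-value expansion (his Lemma A.1), which we neither use nor repeat.

### 4.2 Counterexamples

In both examples $p=1$, $f=\phi'\tilde z$, $w=1$, $F$ is logistic, $\Gamma=[1/2,5]^{k+1}$, and the $e_t$ are iid standard normal.

**Omitted lag.** Let $y_t=y_{t-2}/2+e_t$ be stationary, with $k=1$. Then $y_t$ is independent of $y_{t-1}$, so $\phi=0$, $\varepsilon_t=y_t$ and $\eta\equiv0$. Yet $E_{t-1}\varepsilon_t=y_{t-2}/2$. Hence $H_1$ cannot replace $H_1^*$.

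**Unbounded regressors.** Let $h\ne0$ be a real Schwartz function on $\mathbb R^2$ whose Fourier transform $\hat h$ is supported in the discs of radius $1/2$ about $\pm(1,-1)$. Let $x_t$ be iid, independent of $\{e_t\}$, with density $\pi(x)\propto|h(x)|+e^{-|x|^2}$. The function $m=h/\pi$ is bounded. Set

$$y_t=m(x_{t-1})+e_t.$$

For $\lambda\in[0,\infty)^2$, the image of $h(x)\,dx$ under $x\mapsto\lambda'x$ has Fourier transform $s\mapsto\hat h(s\lambda)=0$. Therefore $E[m(x_t)G(\lambda'x_t)]=0$ for every Borel $G$ of polynomial growth. Since $y_{t-1}$ is independent of $x_{t-1}$, we obtain $E[y_t\tilde z_{t-1}]=0$, so $\phi=0$, and likewise $\eta\equiv0$ on $\Gamma$. Yet $E[\varepsilon_t|z_{t-1}]=m(x_{t-1})$, so $H_1^*$ holds. Hence Assumption B\* cannot be dropped.

Both examples satisfy Hill's Assumptions A–C. The data are stationary, $\nu$-stable on an iid base, and have all moments. The error has a positive continuous density. Moreover $E[\varepsilon^2|z]\ge1$, $z$ has a positive density, and $F(\tau'\tilde z)$ is not affine in $z$. Thus the continuous function $V$ is positive on the compact set $\Gamma$. Part (ii) identifies the limit as zero, so each example contradicts his Theorem 3.ii as printed.

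## 5 NON-DEGENERATE STAR TESTS

The argument on zero sets also verifies Assumption C for a linear null.

**Assumption D** $E_{t-1}\varepsilon_t^2\ge\zeta$ a.s. for a constant $\zeta>0$.

**THEOREM 3** *Let $f=\phi'\tilde z$ and $w=\tilde z$, and let Assumptions A, B and D hold. Suppose the law of $z$ is not singular with respect to Lebesgue measure, and $F$ is not a ratio of affine functions on $R_0$. Then $\lambda_{\min}(V(\tau))$ is bounded away from zero on any compact set of $\tau=(a,\gamma)\in\Gamma$ with $\gamma\ne0$ and $P(\tau'\tilde z\in R_0)=1$.*

*Remark:* This corrects Hill's Theorem 5, and none of the three added conditions can be omitted. If $\gamma=0$ then $V=0$ for any intercept. If the only transition variable is binary then $F(\tau'\tilde z)$ is a.s. affine, so the first coordinate of $g$ vanishes. If $F(u)=1/u$ on $R_0$ then $\tau'g=0$. The condition on $F$ is automatic when $R_0=\mathbb R$, since a ratio of affine functions with no pole is affine.

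## 6 CONCLUSION

The limit theory of the STARX score needs only a pointwise law of large numbers, a scalar central limit theorem and an elementary bound on increments. Consistency further requires that the mis-specification be visible in the chosen regressors, and that the weight suit their tails.

## References

- BERCU B., TOUATI A. (2008). – « Exponential Inequalities for Self-Normalized Martingales with Applications », *Annals of Applied Probability*, 18, p. 1848-1869.
- BIERENS H.J. (1990). – « A Consistent Conditional Moment Test of Functional Form », *Econometrica*, 58, p. 1443-1458.
- BIERENS H.J., PLOBERGER W. (1997). – « Asymptotic Theory of Integrated Conditional Moment Tests », *Econometrica*, 65, p. 1129-1151.
- CATONI O. (2012). – « Challenging the Empirical Mean and Empirical Variance: A Deviation Study », *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, p. 1148-1185.
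- DELYON B. (2009). – « Exponential Inequalities for Sums of Weakly Dependent Variables », *Electronic Journal of Probability*, 14, p. 752-779.
- GARSIA A.M., RODEMICH E., RUMSEY H. (1970). – « A Real Variable Lemma and the Continuity of Paths of Some Gaussian Processes », *Indiana University Mathematics Journal*, 20, p. 565-578.
- HALL P., HEYDE C.C. (1980). – *Martingale Limit Theory and Its Application*, Academic Press, New York.
- HANSEN B.E. (1996). – « Stochastic Equicontinuity for Unbounded Dependent Heterogeneous Arrays », *Econometric Theory*, 12, p. 347-359.
- HILL J.B. (2008). – « Consistent and Non-Degenerate Model Specification Tests Against Smooth Transition and Neural Network Alternatives », *Annales d'Économie et de Statistique*, 90, p. 145-179.
- JAIN N.C., MARCUS M.B. (1975). – « Central Limit Theorems for C(S)-Valued Random Variables », *Journal of Functional Analysis*, 19, p. 216-231.
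- LESHNO M., LIN V.Y., PINKUS A., SCHOCKEN S. (1993). – « Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function », *Neural Networks*, 6, p. 861-867.
- McLEISH D.L. (1974). – « Dependent Central Limit Theorems and Invariance Principles », *Annals of Probability*, 2, p. 620-628.
- MITYAGIN B.S. (2015). – « The Zero Set of a Real Analytic Function », arXiv:1512.07276.
- NISHIYAMA Y. (2000). – « Weak Convergence of Some Classes of Martingales with Jumps », *Annals of Probability*, 28, p. 685-712.
- NISHIYAMA Y. (2026). – « From L-Domination Maximal Inequalities to Infinite-Dimensional Martingales, Towards High-Dimensional Statistics », arXiv:2603.29739.
- PÖTSCHER B.M., PRUCHA I.R. (1991). – « Basic Structure of the Asymptotic Theory in Dynamic Nonlinear Econometric Models, Part I », *Econometric Reviews*, 10, p. 125-216.
- STINCHCOMBE M.B., WHITE H. (1998). – « Consistent Specification Testing with Nuisance Parameters Present Only Under the Alternative », *Econometric Theory*, 14, p. 295-325.

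## Appendix A: Assumptions

**Assumption A**

*Memory.* There is a strong mixing base $\{e_t\}$, with coefficients $\alpha_j\to0$, such that

$$\nu(m)=\sup_tE\big|W_t-E[W_t|e_t,\dots,e_{t-m}]\big|\to0.$$

*Proper heterogeneity.* For each bounded Borel $h$,

$$\frac1n\sum_{t=1}^nEh(U_t)\to Eh(U).\tag{1}$$

*Moments.* On $\Theta$, $|q_t(\theta)|\le M_t$ and $|q_t(\theta)-q_t(\vartheta)|\le M_t|\theta-\vartheta|$. For some $\kappa>0$, the variables $\varepsilon_t$, $\partial f_t$ and $M_t$ are bounded in $L_{4+\kappa}$ uniformly in $t$.

*Regression.* $A$ is non-singular and $E[\varepsilon\,\partial f]=0$. For each $\delta$, $w(\delta,\tilde z)$ lies in $L_4$ and is a.s. non-zero.

*Remark 1:* Hill states the Lipschitz condition as a bound on $\sup_\theta|\partial q_t/\partial\theta|$. His proof uses such bounds as Lipschitz constants, and we do the same. We do not need his summable mixing coefficients or bounded $w$.

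*Remark 2:* Condition (1) is trivial for identically distributed $U_t$. If proper heterogeneity is understood as weak convergence only, Theorem 2 has the same proof provided $f$, $\partial f$ and $q$ are continuous in the regressors. With neither (1) nor continuity the law of large numbers fails. For example, let one coin toss at time zero decide whether each later iid uniform $x_t$ is rounded to a multiple of $1/t$, and let $h$ indicate the rationals.

## Appendix B: Proofs of Main Results

**Proof of Lemma 1.** We use two elementary facts.

**Fact 1.** *If a smooth $\psi$ on an open set vanishes on a set of positive measure, then $\psi$ and all its partial derivatives vanish at some common point.* Indeed, a zero without this property lies in one of the countably many sets $\{\partial^\mu\psi=0,\ \nabla\partial^\mu\psi\ne0\}$. Each is a smooth hypersurface, hence null.

**Fact 2.** *If $E[|u|e^{c|z|}]<\infty$ for some $c>0$ and $E[uz^\mu]=0$ for all $\mu$, then $E[u|z]=0$ a.s.* Indeed, for each $\gamma$ the function $s\mapsto E[ue^{is\gamma'z}]$ is holomorphic on a strip about the real axis and has zero Taylor series at $0$. So the signed measure $E[u1(z\in\cdot)]$ has zero Fourier transform.

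Fix $\delta$. Since $w\neq0$ a.s., $H_1^*$ gives a coordinate $v=\varepsilon w_i(\delta,\tilde z)\in L_2$ for which $E[v|z]$ is not a.s. zero. If $S_\delta$ has positive measure, so does the zero set of $\psi(\tau)=E[vF(\tau'\tilde z)]$. We show this forces $E[v|z]=0$ a.s.

In cases (a), (b) and (c) respectively, let $T$ be the interior of

$$\{\tau:\tau'\tilde z\in R_0\text{ a.s.}\},\qquad\{\tau:E[|v|e^{\tau'\tilde z}]<\infty\},\qquad\mathbb R^{pk+1}.$$

These sets contain $\Gamma$ and are convex, so their boundaries are null and $T$ contains almost all of $\Gamma$.

Let $\tau\in T$. In case (a), $\tau'\tilde z$ stays a.s. in a compact subset of $R_0$, near which $F$ is holomorphic, so $\psi$ is analytic at $\tau$. In case (b), $E[|v|e^{\tau'\tilde z+c|z|}]<\infty$ for some $c>0$. In case (c), each derivative of $F$ has polynomial growth on $\mathbb R$ by Cauchy's estimates. In every case we may differentiate under the expectation:

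$$\partial_a^j\partial_\gamma^\mu\psi(a,\gamma)=E\big[vz^\mu F^{(|\mu|+j)}(a+\gamma'z)\big].\tag{2}$$

By Fact 1, all the quantities (2) vanish at some $(a_*,\gamma_*)\in T$.

**Case (a).** By analyticity $\psi\equiv0$ on $T$, which contains $R_0\times\{0\}$. There (2) reads $F^{(|\mu|)}(a)E[vz^\mu]=0$. No derivative of $F$ vanishes identically on $R_0$, so Fact 2 applies to $u=v$.

**Case (b).** Fact 2 applies directly to $u=ve^{a_*+\gamma_*'z}$.

**Case (c).** The function $a\mapsto E[vz^\mu F(a+\gamma_*'z)]$ is holomorphic on the strip and is $O((1+|a|)^N)$. By (2), its derivatives of order at least $|\mu|$ vanish at $a_*$. It is therefore a polynomial, and its degree is at most $N$. Hence

$$E\big[vz^\mu F^{(N+1)}(a+\gamma_*'z)\big]=0\quad\text{for all }\mu\text{ and all real }a.$$

By Fact 2, almost surely $E[v|z]\,F^{(N+1)}(a+\gamma_*'z)=0$ for all rational $a$. Since $F$ is not a polynomial, for each $z$ some rational $a$ makes the second factor non-zero. ∎

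**Proof of Theorem 2.** We use Lemmas A.1 and A.2, both proved in Appendix C.

**Step 1 (reduction).** By Lemma A.1, $b(\theta)=\lim n^{-1}\sum_tE[q_t(\theta)\partial f_t']$, so $b$ is bounded and Lipschitz. Put $X_t(\theta)=\varepsilon_tg_t(\theta)$ and $L_t=K|\varepsilon_t|(M_t+|\partial f_t|)$. For large $K$, Assumption A and the Cauchy–Schwarz inequality give

$$|X_t(\theta)|\le L_t,\qquad|X_t(\theta)-X_t(\vartheta)|\le L_t|\theta-\vartheta|,\qquad\sup_tEL_t^{2+\kappa/2}<\infty.\tag{3}$$

Lemma A.1 and $E[\varepsilon\,\partial f]=0$ now yield, in $L_1$,

$$s_n(\theta)\to\eta(\theta),\qquad\frac1n\sum_{t=1}^nX_t(\theta)X_t(\vartheta)'\to V(\theta,\vartheta).\tag{4}$$

By (3) both limits are Lipschitz. Under Assumption C, $V(\theta)^{-1/2}$ is thus continuous on $\Theta_\xi$, and multiplication by it is a continuous linear map on $C[\Theta_\xi]$. It suffices to treat the unstandardized score.

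**Step 2 (part i).** We use the martingale central limit theorem in the following form (McLEISH [1974]; HALL and HEYDE [1980: Theorem 3.2]). If $Y_t$ are martingale differences with $n^{-1}E\max_{t\le n}Y_t^2\to0$ and $n^{-1}\sum_tY_t^2\xrightarrow{p}\sigma^2$, a constant, then $n^{-1/2}\sum_tY_t\xrightarrow{d}N(0,\sigma^2)$.

Under $H_0$, any finite combination $Y_t=\sum_ir_i'X_t(\theta_i)$ is a martingale difference. It meets the first condition by (3) and the second by (4). So the finite dimensional distributions of $\sqrt n\,s_n$ converge to centered normal laws with covariance function $V(\cdot,\cdot)$.

Lemma A.2, applied to each coordinate, gives stochastic equicontinuity. Weak convergence in $C[\Theta_\xi]$ follows by the Arzelà–Ascoli and Prohorov theorems.

**Step 3 (parts ii and iii).** For any finite $\rho$-net $\Lambda$ of $\Theta_\xi$,

$$\sup_{\Theta_\xi}|s_n-\eta|\le\max_{\Lambda}|s_n-\eta|+\rho\Big(K+\frac1n\sum_{t=1}^nL_t\Big).$$

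Take expectations, let $n\to\infty$ using (4), and then let $\rho\to0$. This proves (ii). Part (iii) follows from Lemma 1, because $V(\theta)^{-1/2}$ is invertible. ∎

**Proof of Theorem 3.** Since $V$ is continuous, it suffices to show that each $V(\tau)$ is non-singular. Assumption D and Lemma A.1 give $r'V(\tau)r\ge\zeta E(r'g)^2$. If $r'V(\tau)r=0$ with $r\ne0$, then for some vector $\beta$

$$(r'\tilde z)F(a+\gamma'z)=\beta'\tilde z\quad\text{a.s.}$$

This identity holds on a subset of positive Lebesgue measure of the open convex set $\{z:a+\gamma'z\in R_0\}$. By Fact 1 and analyticity it holds on the whole set.

Choose a line on which $\gamma'z$ is not constant and $r'\tilde z$ is not identically zero, and parametrize it by $u=a+\gamma'z$. The identity then exhibits $F$ as a ratio of affine functions on $R_0$, a contradiction. ∎

## Appendix C: Supporting Lemmata

**LEMMA A.1** *Under Assumption A, let $h$ be Borel with $\sup_tE|h(U_t)|^{1+\rho}<\infty$ for some $\rho>0$. Then $n^{-1}\sum_{t=1}^nh(U_t)\to Eh(U)$ in $L_1$.*

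**LEMMA A.2** *Let $\Lambda\subset\mathbb R^d$ be compact. For each $\theta\in\Lambda$ let $\{X_t(\theta),\mathfrak F_t\}$ be real martingale differences, with $|X_t(\theta)-X_t(\vartheta)|\le L_t|\theta-\vartheta|$ and $\sup_tEL_t^2<\infty$. Put $Z_n=n^{-1/2}\sum_{t=1}^nX_t$. Then there are $J_n=O_p(1)$ such that, for all integers $m\ge1$,*

$$\sup_{|\theta-\vartheta|\le2^{-m}}|Z_n(\theta)-Z_n(\vartheta)|\le 6J_n\sum_{j\ge m}j2^{-j}.$$

**Proof of Lemma A.1.** First let $h$ be bounded and Lipschitz. In $U_t$, replace each coordinate of $W_s$ by its conditional expectation given $e_s,\dots,e_{s-m}$. This changes $h(U_t)$ by at most $K\nu(m)$ in $L_1$, and leaves a function of $e_t,\dots,e_{t-p-m}$.

Variables bounded by one that depend on blocks of the base $i$ periods apart have covariance at most $4\alpha_i$ in modulus (HALL and HEYDE [1980: Theorem A.5]). Hence, for $j>m+p$,

$$\sup_t|\mathrm{Cov}(h(U_t),h(U_{t+j}))|\le K\big(\nu(m)+\alpha_{j-m-p}\big).$$

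With $m=\lfloor j/2\rfloor$ this tends to zero as $j\to\infty$. So the variance of the sample mean tends to zero, and its expectation converges by (1).

In general, the moment bound and truncation show that $h(U)$ is integrable and that (1) holds for every $h$ in the lemma. Choose a bounded Lipschitz $h_0$ with $E|h(U)-h_0(U)|<\epsilon$. Applying (1) to $|h-h_0|$ shows that the sample means of $h$ and $h_0$ eventually differ by less than $\epsilon$ in $L_1$. Let $\epsilon\to0$. ∎

**Proof of Lemma A.2.**

**Step 1 (one pair).** For every real $u$,

$$e^{u-u^2/2}\le\frac1{1-u+u^2/2}\le1+u+u^2/2.\tag{5}$$

The first inequality is $e^s\ge1+s$. The second holds because the two positive quadratics have product $1+u^4/4$. For $\theta\neq\vartheta$ define

$$\Delta_n(\theta,\vartheta)=\frac{Z_n(\theta)-Z_n(\vartheta)}{|\theta-\vartheta|},\qquad Q_n=\frac1{2n}\sum_{t=1}^n\big(L_t^2+E_{t-1}L_t^2\big).$$

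Then $\Delta_n(\theta,\vartheta)=\sum_tu_t$, where the $u_t$ are martingale differences with $u_t^2\le L_t^2/n$. By (5), $E_{t-1}\exp\{u_t-u_t^2/2\}\le\exp\{E_{t-1}u_t^2/2\}$. Successive conditioning gives

$$E\exp\{\Delta_n(\theta,\vartheta)-Q_n\}\le E\prod_{t=1}^n\exp\{u_t-u_t^2/2-E_{t-1}u_t^2/2\}\le1.\tag{6}$$

**Step 2 (all pairs).** Take nested sets $\Lambda_1\subset\Lambda_2\subset\dots\subset\Lambda$, where $\Lambda_j$ is a $2^{-j}$-net with at most $K2^{jd}$ points. Summing over ordered pairs, put

$$G_n=\sum_{j\ge1}e^{-2dj}\sum_{\theta\ne\vartheta\in\Lambda_j}\exp\{\Delta_n(\theta,\vartheta)-Q_n\}.$$

By (6), $EG_n\le K^2\sum_j(2/e)^{2dj}<\infty$. Since $EQ_n$ is also bounded, $J_n=Q_n+G_n+2d$ is $O_p(1)$. Each term of $G_n$ is at most $G_n$, and $\Delta_n$ is antisymmetric, so

$$|\Delta_n(\theta,\vartheta)|\le Q_n+\log G_n+2dj\le jJ_n\qquad\text{for }\theta\ne\vartheta\in\Lambda_j.\tag{7}$$

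Now let $|\theta-\vartheta|\le2^{-m}$, and let $\theta_j,\vartheta_j$ be nearest points to $\theta,\vartheta$ in $\Lambda_j$. By continuity,

$$Z_n(\theta)=Z_n(\theta_m)+\sum_{j>m}\{Z_n(\theta_j)-Z_n(\theta_{j-1})\},$$

where $|\theta_j-\theta_{j-1}|\le3\cdot2^{-j}$. The same holds for $\vartheta$, and $|\theta_m-\vartheta_m|\le3\cdot2^{-m}$. Subtract the two expansions and apply (7) to each difference. ∎
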